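# BEST-RESPONSE CONVERGENCE IN GENERAL GAMES AND ITS FAILURE IN FIRST-PRICE AUCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the right learning rate always make best responses converge? In one family of boundary games it can: under continuous-time Hedge with rate $t^{-\alpha}$, the best response is known to settle once $\alpha>3/7$. We show that in general it cannot, and we determine when it can. For discrete-time Hedge with $\alpha\ne3/7$, in almost every two-player game with prescribed ties, we give a necessary and sufficient condition for a player to settle on a pure action from a positive-measure set of initializations. At a boundary equilibrium, the exponent must exceed $3/7$, and an explicit *feedback matrix* must have only positive real eigenvalues. The second condition fails in first-price auctions with a fine bid grid and values within three percent of each other. There the winner's best response switches forever, for every $\alpha\in(0,1)$ and almost every initialization. In an explicit auction with three bids, play does not even approach the set of Nash equilibria, although Hedge with any constant learning rate converges in the same auction.

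## 1 INTRODUCTION

A learner may put almost all of its probability on one action while other actions keep becoming more profitable. The paper *Best Response Convergence* [1] isolates this phenomenon at *boundary equilibria*, where a player's limiting action is tied with several unused actions, called *alternatives*. For a symmetric family of games, it proves that the best response under Hedge settles when $\alpha>3/7$ and almost always keeps switching when $\alpha<3/7$. It names auctions and pricing as natural applications, but its theorems do not cover them. We ask what happens in those applications, and in two-player games generally.

**Deterrence must be relearned.** In a first-price auction with unequal values, the weaker bidder loses and is indifferent among its bids. Those bids are nevertheless what prevents the winner from paying less. A decreasing learning rate erodes the loser's preference for high bids, and only the winner's occasional low bids restore it.

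The games of [1] are strategically zero-sum, so this feedback is symmetric: if playing one alternative deters a second, then playing the second deters the first. Auctions lack this symmetry. Consider values $v=2^R$ and $w=v-1$, with three available bids and ties awarded to the stronger bidder A:

| | B bids $0$ | B bids $v-R$ | B bids $v-2$ |
|---|---|---|---|
| A bids $0$ | $(2^R,0)$ | $(0,R-1)$ | $(0,1)$ |
| A bids $v-R$ | $(R,0)$ | $(R,0)$ | $(0,1)$ |
| A bids $v-2$ | $(2,0)$ | $(2,0)$ | $(2,0)$ |

We call this the *three-bid auction*. In every Nash equilibrium (NE), A makes the top bid. A's middle bid teaches B to bid high, which makes A's low bid less attractive. A's low bid teaches B to bid in the middle, which makes A's middle bid *more* attractive. These opposite signs amplify oscillations faster than any schedule $t^{-\alpha}$ damps them.

**Contributions.** All results concern Hedge in discrete time, with expected-payoff feedback.

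*A criterion for general games.* A player can settle on a pure action only at a solution of an explicit complementarity problem. A boundary solution is reached in this way from a positive-measure set exactly when $\alpha>3/7$ and its feedback matrix has positive real spectrum, apart from degenerate games and the case $\alpha=3/7$ (Theorem 1, Corollary 1). We do not assume that the opponent's strategy converges.

*First-price auctions.* We solve the complementarity problem for auctions on a uniform grid. The best response always settles when the values are far apart, and the threshold $3/7$ governs a family of intermediate cases. When the values are close and the grid is fine, no exponent works (Theorem 2).

*Failure of Nash convergence.* In the three-bid auction, the gain from deviating does not tend to zero, for every exponent and almost every initialization (Theorem 3). The decreasing learning rate causes this failure, since constant-rate Hedge always converges (Proposition 2).

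## 2 RELATED WORK

**Best responses at boundary equilibria.** The closest work is [1]. We take from it the question, the exponent $3/7$, the corrected reference path, the use of short averages to determine current probabilities, and the idea of proving switching by a volume argument. Its convergence results are global, allow unequal exponents, and cover other regularizers. They are proved in continuous time using an energy that depends on zero-sum structure, and discrete time is left open. The spectral obstruction studied here cannot occur in its games. The role of slow drift along equilibrium components goes back to evolutionary game theory [3].

**Learning in auctions.** Convergence of mean-based learners is known in several symmetric auctions and pricing games [2, 8, 9]. For unequal values, Kolumbus and Nisan [13] show that the empirical distribution, if it converges, yields the second-price outcome. Deng, Hu, Lin and Zheng [8] prove that convergence to NE can fail with a unique highest value. Their example has three bidders using Follow the Leader, which is not a no-regret algorithm, with a chosen tie-breaking rule. For multiplicative weights they give experimental evidence. Theorem 3 proves such a failure for Hedge with two bidders. Our model differs from theirs, which has sampled bids, random tie-breaking and a uniform grid.

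**Instability in regularized learning.** Non-strict equilibria are not asymptotically stable for standard forms of regularized learning [10, 11]. Play can cycle around mixed equilibria [14], and sampling further restricts the possible limits [7, 15]. These results do not decide our question: under the update studied here, some non-strict equilibria attract open sets of initializations and others do not.

**Dynamical-systems methods.** In mechanics, instability caused by complex eigenvalues of an asymmetric stiffness matrix is called *flutter* [4]. Trace tests for it appear in [5]. For Theorem 3 we construct an instability function in the sense of Chetaev [6].

## 3 MODEL AND REST POINTS

Players A and B have finite action sets. In round $t\ge1$, player $n$ plays $\mathbf p_t^n$, where
$$\mathbf p^n_t(a)\propto \exp\big(\eta_tU^n_t(a)\big),\qquad U^n_{t+1}(a)=U^n_t(a)+u_n(a,\mathbf p_t^{-n}),\qquad \eta_t\doteq t^{-\alpha}.\tag{1}$$
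Here $0<\alpha<1$, and we put $h\doteq1-\alpha$. The *initialization* is $(U_1^A,U_1^B)$, and "almost every" refers to Lebesgue measure. We write $\mathrm{Gap}(t)$ for the sum of the players' gains from switching to a current best response. The norm $|\cdot|$ is the $\ell^1$ norm. Inequalities and scalar functions apply to vectors coordinatewise.

Fix an action $A_\star$ of A, and call the others $A_i$. Let $y_{t,\star}$ and $y_t=(y_{t,i})_i$ be their probabilities, and let $q_t\doteq\mathbf p_t^B$. Define
$$x_i(q)\doteq u_A(A_\star,q)-u_A(A_i,q),\qquad X_{t,i}\doteq U_t^A(A_\star)-U_t^A(A_i),$$
$$x_t\doteq x(q_t),\qquad H_t\doteq\sum_{u<t}y_u,\qquad \mu_t\doteq\eta_tH_t.$$
Thus $X_{t+1}=X_t+x_t$ and $y_t=y_{t,\star}e^{-\eta_tX_t}$.

**Definition 1 (Settling).** As in [1], a trajectory is *best-response stable* for A if one action is a current best response in all late rounds. It *settles on* $A_\star$ if $y_t\to0$ and $x_t\ge0$ in all late rounds.

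**Rest points.** Let $\mathcal B_0$ be the set of B's best responses to $A_\star$. Subtracting a constant, we assume $u_B(b,A_\star)=0$ on $\mathcal B_0$. Player B learns to distinguish these actions only from A's deviations. For a vector $\mu$ of deviation weights, define a distribution on $\mathcal B_0$ and its payoff differences by
$$Q(\mu)(b)\propto\exp\Big(\sum_i\mu_i\,u_B(b,A_i)\Big),\qquad \chi(\mu)\doteq x(Q(\mu)).$$
By Equation 1,
$$|H_t|=o(t)\quad\Longrightarrow\quad q_t=Q(\mu_t)+o(1),\quad x_t=\chi(\mu_t)+o(1).\tag{2}$$

**Definition 2 (Rest point and feedback matrix).** A *rest point* is a vector $\lambda\ge0$ with $\chi(\lambda)\ge0$ and $\lambda_i\chi_i(\lambda)=0$ for all $i$. Let $J$ be its support and $\Lambda\doteq\operatorname{diag}(\lambda_J)$. Its *feedback matrix* is $K\doteq M\Lambda$, where
$$M_{ij}\doteq\partial_j\chi_i(\lambda)=\operatorname{Cov}_{b\sim Q(\lambda)}\big(x_i(b),\,u_B(b,A_j)\big),\qquad i,j\in J.$$

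Each rest point gives an NE $(A_\star,Q(\lambda))$. If $\lambda\neq0$, this is a boundary equilibrium, and the actions in $J$ are alternatives. The entry $M_{ij}$ measures how much playing $A_j$ deters $A_i$.

**Definition 3 (Regularity).** The action $A_\star$ is *regular* if:

(a) in the game with $A_\star$ deleted and B restricted to $\mathcal B_0$, no NE $(y,q)$ has $u_A(y,q)=u_A(A_\star,q)$;

(b) at every rest point, $M$ is invertible and $\chi_i(\lambda)>0$ for $i\notin J$.

**Proposition 1.** *Fix the payoffs $u_B(\cdot,A_\star)$, with any ties. For almost every choice of the remaining payoffs, $A_\star$ is regular and every feedback matrix has distinct eigenvalues.*

**First-price auctions.** The bidders have values $v>w$ and a common finite set of bids below $w$. The higher bid wins and is paid. Ties go to the higher-value bidder A, as in the textbook model [16]. We take $A_\star$ to be the top bid. It always wins, so $\mathcal B_0$ contains all of B's bids.

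## 4 RESULTS

We first characterize settling in general games. We then evaluate the criterion in auctions, and finally turn from best responses to the strategies themselves.

**The Spectral Criterion.** For a rest point $\lambda$, let $\mathcal S(\lambda)$ be the set of initializations that settle on $A_\star$ with $\mu_t\to\lambda$.

**Theorem 1.** *Let $A_\star$ be regular.*

*(i) On every trajectory that settles on $A_\star$, $\mu_t$ converges to a rest point $\lambda$, and $q_t\to Q(\lambda)$.*

*(ii) If $\lambda\ne0$ and $K$ has an eigenvalue outside $(0,\infty)$, then $\mathcal S(\lambda)$ is null for every $\alpha\in(0,1)$.*

*(iii) If $\lambda\ne0$ and $\alpha<3/7$, then $\mathcal S(\lambda)$ is null.*

*(iv) Suppose that $\lambda=0$, or that $\alpha>3/7$ and $K$ is diagonalizable with positive eigenvalues. Then $\mathcal S(\lambda)$ contains a nonempty open set on which $A_\star$ is eventually the unique best response.*

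Regularity makes rest points isolated, hence countable. Proposition 1 therefore gives the following.

**Corollary 1.** *Let $\alpha\ne3/7$. In almost every game with prescribed $u_B(\cdot,A_\star)$, the initializations that settle on $A_\star$ have positive measure if and only if one of the following holds:*

- *$A_\star$ is the unique best response to the uniform distribution on $\mathcal B_0$;*
- *$\alpha>3/7$, and some nonzero rest point has a feedback matrix with only positive real eigenvalues.*

The two requirements have different origins. On a fast time scale, deviations from a rest point behave like solutions of $\xi''=-\alpha K\xi$. These grow exponentially unless the spectrum is positive, while the learning schedule supplies only polynomial damping. The exponent comes from a volume count. A fixed best response confines the state to a set of volume about $t^{(7\alpha-3)/2}$ per alternative, and the dynamics nearly preserve volume.

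In a zero-sum game, $M$ is a covariance matrix, so the spectral condition is automatic for regular $A_\star$. The $k$-boundary games of [1] are regular and have one rest point, with $K$ positive definite. Theorem 1 thus also gives their threshold in discrete time, with a local conclusion on the stable side.

**First-Price Auctions.** The next proposition shows that the long-run outcome of an auction is never in doubt.

**Proposition 2.** *In every first-price auction and from every initialization:*

*(i) Hedge with a constant learning rate converges to an NE.*

*(ii) With rate $t^{-\alpha}$, A makes the top bid with limiting frequency one, that is, $|H_t|=o(t)$.*

*(iii) With rate $t^{-\alpha}$, a trajectory that is best-response stable for A settles on the top bid.*

For Theorem 2, the values are real numbers $v>w>1$ and the bids are $0,1,\dots,m$, where $m\doteq\lceil w\rceil-1$. Scaling up both values refines the grid. We assume that $v$ is not an even integer, which excludes one accidental tie.

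**Theorem 2.** *(i) If $v>2m$, every trajectory settles, for every $\alpha$.*

*(ii) If $v<2m$ and $\alpha<3/7$, almost no trajectory is best-response stable for A.*

*(iii) Fix $k\ge1$, and let $w=m+1$ and $v=2(m-k)+1$ with $m$ sufficiently large. The unique rest point has $k$ alternatives, and for $\alpha>3/7$ a nonempty open set of initializations settles.*

*(iv) Fix the ratio $w/v\in[0.97,1)$ and let $v$ be sufficiently large. For every $\alpha\in(0,1)$, almost no trajectory is best-response stable for A.*

Part (iv) includes the standard schedule $t^{-1/2}$. We prove it by showing that $\operatorname{tr}K^2<0$, which no real spectrum permits. The constant $0.97$ is not optimized.

**Failure of Nash Convergence.** Switching best responses are compatible with convergent strategies, as in [1]. Linear instability does not exclude this, because a trajectory might still converge while the small probabilities $y_{t,i}$ oscillate by large factors. In the three-bid auction we rule out such oscillations at every amplitude.

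**Theorem 3.** *There is $R_0$ such that, in the three-bid auction with $R\ge R_0$, for every $\alpha\in(0,1)$ and almost every initialization,*
$$\limsup_{t\to\infty}\mathrm{Gap}(t)>0.$$

Any limit of Equation 1 is an NE, so the strategy profile does not converge.

## 5 CONCLUSION

Best-response convergence at a boundary equilibrium requires one condition on the algorithm and one on the game. The exponent $3/7$ found in [1] applies to all regular two-player games. The spectral condition is independent of the exponent, and auctions between closely matched bidders violate it.

Our results have limits. The positive part of Theorem 1 is local, and we do not treat $\alpha=3/7$ when the spectrum is positive. The negative results hold for almost every initialization and do not address a particular one, such as zero. We do not treat sampled actions or random tie-breaking. On fine uniform grids, we leave open whether the strategies also fail to converge.

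## REFERENCES

[1] Anonymous. Best response convergence. Under review at ICLR 2027.

[2] M. Bichler, J. Durmann, and M. Oberlechner. Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707.

[3] K. Binmore and L. Samuelson. Evolutionary drift and equilibrium selection. *Review of Economic Studies*, 66, 1999.

[4] V. V. Bolotin. *Nonconservative Problems of the Theory of Elastic Stability*. Pergamon, 1963.

[5] R. M. Bulatovic. A sufficient condition for instability of equilibrium of non-conservative undamped systems. *Physics Letters A*, 375, 2011.

[6] N. G. Chetaev. *The Stability of Motion*. Pergamon, 1961.

[7] M. d'Andrea, F. Gensbittel, and J. Renault. Games played by exponential weights algorithms. arXiv:2407.06676.

[8] X. Deng, X. Hu, T. Lin, and W. Zheng. Nash convergence of mean-based learning algorithms in first price auctions. In *WWW*, 2022. arXiv:2110.03906.

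[9] Z. Feng, G. Guruganesh, C. Liaw, A. Mehta, and A. Sethi. Convergence analysis of no-regret bidding algorithms in repeated auctions. In *AAAI*, 2021.

[10] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. In *NeurIPS*, 2020.

[11] A. Giannou, E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. In *COLT*, 2021.

[12] J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 2, 1973.

[13] Y. Kolumbus and N. Nisan. Auctions between regret-minimizing agents. In *WWW*, 2022. arXiv:2110.11855.

[14] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *SODA*, 2018.

[15] V. Muthukumar, S. Phade, and A. Sahai. On the impossibility of convergence of mixed strategies with no regret learning. arXiv:2012.02125.

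[16] M. J. Osborne and A. Rubinstein. *A Course in Game Theory*. MIT Press, 1994.

## A NULL SETS AND GENERICITY

Positive constants $c,C$ may change between bounds, and $\lesssim,\gtrsim,\asymp$ hide such constants. A term is *negligible* if it is $O(e^{-ct^h})$. Real numbers used as rounds are rounded to integers. The *state* in round $t$ is $(X_t,U_t^B)$.

**Lemma 1.** *Under the map from initializations to states in round $T$, null sets have null preimages, and nonempty open sets have nonempty open preimages.*

*Proof.* The initial state is a surjective linear function of the initialization. Each round applies the identity plus a bounded analytic map, which is onto by Brouwer's theorem. By Sard's theorem, its Jacobian determinant is not identically zero. Being analytic, the determinant vanishes only on a null set, and elsewhere the map is a local diffeomorphism. □

*Proof of Proposition 1.* Almost every finite game has finitely many NE [12]. Apply this to the restricted game in Definition 3(a). Almost every choice of $u_A(A_\star,\cdot)$ then avoids the finitely many ties.

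For (b), fix $J$ and regard $\chi$, $M$ and $K$ as functions of $\lambda_J\in\mathbb R^J$, with the other coordinates zero. Adding a constant $c_i$ to $u_A(A_i,\cdot)$ subtracts $c_i$ from $\chi_i$ and leaves $M$ and $K$ unchanged. By Sard's theorem, for almost every $c_J$, all zeros of $\chi_J$ have invertible $M$. These zeros are countable, so for almost every $c_{J^c}$ no other coordinate of $\chi$ vanishes at any of them.

If the vectors $u_B(\cdot,A_j)|_{\mathcal B_0}$, $j\in J$, are dependent modulo constants, then $\det M\equiv0$, and there are almost never any zeros. Otherwise, at $\lambda_J=\mathbf 1$, the matrix $K$ takes every value as $u_A$ varies. Its discriminant is then a nonzero analytic function of $(\lambda_J,u_A)$. For almost every $u_A$, the discriminant vanishes on a null set of $\lambda_J$. The image of this set under $\chi_J$ is null, so almost every $c_J$ avoids it. Fubini's theorem completes the proof. □

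## B PROOF OF THE SPECTRAL CRITERION

**Proof Overview.**

1. A fixed best response makes $X_t$ monotone. Over long windows, actions can drop out but cannot return, and this forces convergence.
2. Monotonicity also determines $y_t$, and confines the state to a small box in half of the rounds (Lemma 2).
3. An eigenvalue outside $(0,\infty)$ separates pairs of such trajectories too quickly (Lemma 3).
4. Below $3/7$, the boxes shrink in volume.
5. Above $3/7$, a quadratic energy gives an invariant neighborhood of a reference path.

### Convergence to a rest point

*Proof of Theorem 1(i).* On a settling trajectory, $X_t$ is eventually nonnegative and nondecreasing, and Equation 2 applies.

**Probabilities persist backward in time.** We claim that
$$y_{t,i}\le C H_{t,i}\,\frac{\log t}{t}.\tag{3}$$
If $y_{t,i}<t^{-2}$, this follows from $H_{t,i}\ge H_{2,i}>0$. Otherwise $\eta_tX_{t,i}\le2\log t$. For $t-t/\log t\le u\le t$, we then have $\eta_uX_{u,i}\le\eta_uX_{t,i}\le\eta_tX_{t,i}+O(1)$. Hence $y_{u,i}\gtrsim y_{t,i}$, and summing over $u$ proves the claim.

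**Long windows.** Choose $\alpha<\beta<\beta'<1$ and $\gamma>1$ with $\alpha\gamma^2<\beta$. For $t\in[T,T^{\gamma^2}]$, let
$$I_t\doteq\{i:X_{t,i}\le T^\beta\}.$$
The estimates below are uniform on this window as $T\to\infty$. The set $I_t$ can only shrink. Outside it, $y_{t,i}\le\exp(-T^{\beta-\alpha\gamma^2})$, so $H_{t,i}$ grows by $o(1)$ over the rest of the window.

For $i\in I_t$, the nonnegative numbers $x_{u,i}$ with $u\in[t-T^{\beta'},t)$ sum to at most $T^\beta$. Some $u$ in this range therefore satisfies
$$\chi_{I_t}(\mu_u)=o(1),\qquad \mu_{u,i}=(1+o(1))\mu_{t,i}\ \text{ for all }i,\tag{4}$$
where the second estimate uses Equation 3.

**Boundedness.** There are $\varepsilon,C>0$ such that, for every index set $I$ and every $\mu\ge0$,
$$\chi(\mu)\ge-\varepsilon,\quad\chi_I(\mu)\le\varepsilon\quad\Longrightarrow\quad|\mu|\le C(1+|\mu_{I^c}|).$$
Otherwise, a sequence of counterexamples has $|\mu|\to\infty$, $\mu/|\mu|\to y$ supported in $I$, and $Q(\mu)\to q$. Then $q$ is a best response to $y$ within $\mathcal B_0$, while $x(q)\ge0$ and $x_I(q)=0$. This contradicts Definition 3(a).

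With Equation 4, we obtain $|H_t|\le C(t^\alpha+|H_{t,I_t^c}|)$. Moreover $|H_{t,I_t^c}|\le|H_{t'}|+2$, where $t'$ is the round before the latest change of $I_t$, or $t'=T$ if there was none. Induction over the boundedly many changes gives $|H_t|\le C(t^\alpha+|H_T|)$, that is,
$$|\mu_t|\le C\big(1+(T/t)^\alpha|\mu_T|\big).$$
Applying this on consecutive windows shows that $\mu_t$ is bounded. Consequently $\mu_{t+1}-\mu_t\to0$, and Equation 4 gives
$$\chi_{I_t}(\mu_t)=o(1).\tag{5}$$

**Convergence.** The interval $[T^\gamma,T^{\gamma^2}]$ contains a subinterval $[t_1,t_2]$ with $t_2/t_1\to\infty$ on which $I_t$ is a constant set $I$. Then $\mu_{t_2,I^c}=o(1)$. By Equation 5, subsequential limits of $\mu_{t_2}$ are rest points supported in $I$.

Among the rest points that are limit points of $\mu_t$, choose $\lambda$ with support $J$ of smallest size. The preceding paragraph shows that $I_{T^\gamma}$ has at least as many elements as $J$ for all large $T$. By Definition 3(b), there is a ball around $\lambda$ on which
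$$\chi_{J^c}(\mu)\ge c,\qquad|\mu-\lambda|\le C\big(|\chi_J(\mu)|+|\mu_{J^c}|\big).$$
If $\mu_T$ lies in this ball, Equation 5 gives $I_T\subseteq J$. Hence $I_t=J$ throughout $[T,T^\gamma]$. While $\mu_t$ remains in the ball,
$$|\mu_t-\lambda|\le C(T/t)^\alpha|\mu_T-\lambda|+o(1).$$
Take $T$ large with $\mu_T$ sufficiently close to $\lambda$. Since its steps vanish, $\mu_t$ cannot leave the ball by round $T^\gamma$, and it is then within $o(1)$ of $\lambda$. Repeating the argument gives $\mu_t\to\lambda$. □

### Local coordinates

Fix a rest point $\lambda$ satisfying Definition 3(b), with support $J$ of size $k$. Call the actions $A_i$ with $i\notin J$, and the actions $b\notin\mathcal B_0$, *inactive*. Collect their coordinates $X_{t,i}$ and $-U^B_t(b)$ in a vector $D_t$. Let $2c_0>0$ be their smallest payoff disadvantage at $(A_\star,Q(\lambda))$. If $\mu_t\to\lambda$, then $D_t\ge c_0t$ eventually.

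For the rest of this appendix, $X,x,y$, and $\lambda$ in formulas with them, denote the coordinates in $J$. Let $V_t\doteq U^B_t|_{\mathcal B_0}$, and let $\Gamma$ have columns $u_B(\cdot,A_j)|_{\mathcal B_0}$ for $j\in J$. Put
$$f(V)\doteq x_J(\operatorname{softmax}V),\qquad g(s)\doteq\frac{e^{-s}}{1+|e^{-s}|},\qquad N\doteq f'(\Gamma\lambda).$$
While $D_t\ge c_0t$ and $\eta_tV_t$ is bounded,
$$X_{t+1}=X_t+f(\eta_tV_t),\qquad V_{t+1}=V_t+\Gamma g(\eta_tX_t),\tag{6}$$
up to terms that are negligible together with their first derivatives in the state.

Since $N\Gamma=M$ is invertible, we can write $V_t=\Gamma P_t+z_t$ uniquely with $z_t\in\ker N$. The increments of $z_t$ are negligible, and those of $P_t$ equal $y_t$ up to negligible terms. For bounded $z\in\ker N$,
$$f(\Gamma\mu+\eta z)=f(\Gamma\mu)+O\big(\eta^2+\eta|\mu-\lambda|\big).\tag{7}$$
Finally, define
$$\omega_t\doteq t^{h/2-1}=\eta_tt^{-h/2},\qquad X^0(t)\doteq-t^\alpha\log(\alpha\lambda t^{-h}),\qquad\delta_t\doteq t^{-h}\log t+t^{-2\alpha}.$$
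A trajectory *tracks* $\lambda$ if $\mu_t\to\lambda$ and $t^hy_t\to\alpha\lambda$.

**Lemma 2.** *A trajectory that settles with limit $\lambda\ne0$ tracks $\lambda$. Moreover, for some $C$ and all large $T$, at least half of the rounds $t\in[T,2T]$ satisfy*
$$|z_t|\le C,\qquad|P_t-\lambda t^\alpha|\le Ct^\alpha\delta_t,\qquad|X_t-X^0(t)|\le Ct^\alpha\sqrt{\delta_t}\log t.\tag{8}$$

*Proof.* For $j\in J$ we have $H_{2t,j}-H_{t,j}\asymp t^\alpha$, so $y_{u,j}\gtrsim t^{-h}$ for some $u\in[t,2t]$. Monotonicity gives $X_t=O(t^\alpha\log t)$.

Let $e_t\doteq|\eta_tP_t-\lambda|$, which tends to zero. Equation 7 and invertibility of $M$ give $e_t\lesssim|x_t|+\eta_t^2$. Since the $x_t$ are eventually nonnegative increments of $X_t$,
$$\sum_{T/2\le u\le3T}e_u\lesssim T\delta_T.\tag{9}$$
Equation 3 gives $1-y_{t,\star}=O(\delta_t)$. For $u\le u'$ in $[T/2,3T]$, monotonicity therefore also gives
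$$\log y_{u',j}\le\log y_{u,j}+C\Big(\frac{u'-u}{T}\log T+\delta_T\Big).\tag{10}$$

Take $t\in[T,2T]$ and $\delta_T^{1/2}\le\theta\le\delta_T^{1/3}$. Let $\bar e_t$ be the average of $e_u$ over $|u-t|\le4\theta T$. Choose $u\in t+[\theta T,2\theta T]$ and $u'\in t+[3\theta T,4\theta T]$ with $e_u,e_{u'}\lesssim\bar e_t$. Evaluating $P_{u'}-P_u$ shows that the average of $y_{\cdot,j}$ on $[u,u')$ is
$$\alpha\lambda_jt^{-h}\big(1+O(\theta+\bar e_t/\theta)\big).$$
The same holds on an interval before $t$. Equation 10 places $y_{t,j}$ between these averages, up to its error term. Thus
$$t^hy_t=\alpha\lambda+O\big(\theta\log T+\bar e_t/\theta\big).\tag{11}$$
Equation 9 gives $\bar e_t\lesssim\delta_T/\theta$ for every $t$, so $\theta=\delta_T^{1/3}$ proves tracking.

Now take $\theta=\delta_T^{1/2}$. By Equation 9 and Markov's inequality, $e_t+\bar e_t\lesssim\delta_T$ in at least half of the rounds. There Equation 11 and $X_t=-t^\alpha\log(y_t/y_{t,\star})$ give Equation 8. □

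### Pairs of trajectories

Let $E_{T,\varepsilon}$ be the closed set of states in round $T$ whose futures satisfy, for all $t\ge T$,
$$|\eta_tV_t-\Gamma\lambda|\le\varepsilon,\qquad\max_j|t^he^{-\eta_tX_{t,j}}-\alpha\lambda_j|\le\varepsilon,\qquad D_t\ge c_0t.$$
A tracking trajectory lies in $E_{T,\varepsilon}$ for all large $T$. We fix $\varepsilon$ small and take $T$ large.

For two trajectories from $E_{T,\varepsilon}$, write $\Delta$ for their difference and put $W_t\doteq(\Delta X_t,\,t^{h/2}\Delta V_t)$. The displayed conditions are convex in the state. The mean value theorem in Equation 6, with $1/t=o(\omega_t)$, gives
$$W_{t+1}=W_t+\omega_t\big(\mathcal L+O(\varepsilon)\big)W_t+O(e^{-ct^h})|\Delta D_t|,\qquad\mathcal L\doteq\begin{pmatrix}0&N\\-\alpha\Gamma\Lambda&0\end{pmatrix},\tag{12}$$
$$|\Delta D_{t+1}|\le(1+Ce^{-ct^h})|\Delta D_t|+C|W_t|.$$
If $\Delta D_T=0$, then for all $t\ge T$,
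$$|\Delta D_t|\le\exp(t^{3h/4})\,|W_t|.\tag{13}$$
Indeed, Equation 13 in round $t$ implies $|W_{t+1}|\ge(1-C\omega_t)|W_t|$. The factor $\exp(t^{3h/4})$ has relative increments of order $t^{3h/4-1}\gg\omega_t$, so the bound passes to round $t+1$. For such pairs, inactive actions contribute only a negligible multiple of $|W_t|$, and $W_T\ne0$ implies $W_t\ne0$.

**Lemma 3.** *If $K$ has an eigenvalue outside $[0,\infty)$, the initializations that track $\lambda$ form a null set.*

*Proof.* Suppose $K\xi=\kappa\xi$ with $\kappa\notin[0,\infty)$. Choose $\nu$ with $\nu^2=-\alpha\kappa$ and $\operatorname{Re}\nu>0$. Since $K=N\Gamma\Lambda$, the vector $(\xi,-\alpha\Gamma\Lambda\xi/\nu)$ is an eigenvector of $\mathcal L$ with eigenvalue $\nu$.

Split $W=W^++W^-$ along the real invariant subspaces for eigenvalues with positive and nonpositive real part. Choose inner products on them such that, for some $c>0$,
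$$\langle W^+,\mathcal LW^+\rangle\ge4c\|W^+\|^2,\qquad\langle W^-,\mathcal LW^-\rangle\le c\|W^-\|^2.$$
Consider a pair with $\Delta D_T=0$. If $\|W_t^-\|\le\|W_t^+\|$, Equation 12 gives
$$\|W_{t+1}^+\|\ge(1+3c\omega_t)\|W_t^+\|,\qquad\|W_{t+1}^-\|\le(1+2c\omega_t)\|W_t^+\|.$$
Thus $W_T=W_T^+\ne0$ forces $\|W_t\|\gtrsim\exp(ct^{h/2})$. This is impossible, since scores grow at most linearly.

Hence $E_{T,\varepsilon}$ meets each line in one fixed direction at most once, and it is null by Fubini's theorem. Lemma 1 and a countable union over $T$ finish the proof. □

*Proof of Theorem 1(ii).* The matrix $K$ is invertible, so Lemmas 2 and 3 apply. □

### Switching below the threshold

*Proof of Theorem 1(iii).* Fix a value of $D_T$. Let $E$ be a compact set of pairs $(X_T,V_T)$ for which the state lies in $E_{T,\varepsilon}$ and the conclusion of Lemma 2 holds from $T$ onward with one constant $C$. By Fubini's theorem, countable unions and Lemma 1, it suffices to show $\operatorname{Leb}(E)=0$.

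Let $\Phi_t$ send a point of $E$ to $(X_t,V_t)$. This map is injective because $W_t\ne0$. We compare one round with the alternating update
$$\Psi_t:\quad V'=V+\Gamma g(\eta_tX),\qquad X'=X+f(\eta_tV').$$
As a composition of two shears, $\Psi_t$ is a volume-preserving bijection. It differs from Equation 6 by the term $f(\eta_tV')-f(\eta_tV)$. On the convex region defining $E_{T,\varepsilon}$, both $g$ and $g'$ are $O(t^{-h})$. This term therefore has Lipschitz constant $O(\eta_t^2t^{-h})=O(t^{-1-\alpha})$.

Also, $\Psi_t$ minus the identity has Lipschitz constant $O(\eta_t)$. With Equation 13, any two points of $E$ thus satisfy
$$\|\Delta(\Psi_t\Phi_t)\|_2\le(1+Ct^{-1-\alpha})\|\Delta\Phi_{t+1}\|_2.$$
For compact $E'\subseteq E$, it follows that
$$\operatorname{Leb}(\Phi_tE')=\operatorname{Leb}(\Psi_t\Phi_tE')\le(1+Ct^{-1-\alpha})\operatorname{Leb}(\Phi_{t+1}E').$$
The product of these factors converges, so $\operatorname{Leb}(E')\le C\operatorname{Leb}(\Phi_tE')$ uniformly in $t$.

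The box in Equation 8 has volume
$$O\Big(\big(t^{2\alpha}\delta_t^{3/2}\log t\big)^k\Big)=O\Big(\big(t^{(7\alpha-3)/2}+t^{-\alpha}\big)^k(\log t)^{5k/2}\Big),$$
which tends to zero for $\alpha<3/7$. The points of $E$ that lie in the box in round $t$ therefore have measure $o(1)$. Every point of $E$ lies in the box in half of the rounds of $[T',2T']$. Averaging over those rounds and letting $T'\to\infty$ gives $\operatorname{Leb}(E)=0$. □

### Stability above the threshold

*Proof of Theorem 1(iv).* First let $\lambda\ne0$. Since $\alpha>3/7$, we can choose $\sigma$ with
$$\max\{h/4,\ 1-2\alpha,\ \alpha-h\}<\sigma<\alpha-h/2.$$

**Reference path.** For large real $t$, use the local inverse of $\mu\mapsto f(\Gamma\mu)$ at $\lambda$ to define $\bar P$, and then define $\bar X$, by
$$f(\Gamma\eta_t\bar P(t))=X^0(t+1)-X^0(t),\qquad g(\eta_t\bar X(t))=\bar P(t+1)-\bar P(t).$$
The first right side is $\alpha ht^{-h}\log t\,\mathbf 1+O(t^{-h})$. Using $g^{-1}(y)=-\log(y/(1-|y|))$, we obtain
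$$\bar P=\lambda t^\alpha+O(t^{\alpha-h}\log t),\qquad\bar X=X^0+O(t^{\alpha-h}\log t).$$
These functions are built from the explicit $X^0$ by differences and smooth maps, so each derivative of a remainder gains a factor $1/t$. The reference thus satisfies the equation for $P$ exactly, and the equation for $X$ with residual $O(t^{\alpha-h-1}\log t)$.

**Deviations.** Put $\xi_t\doteq X_t-\bar X(t)$ and $\zeta_t\doteq t^{h/2}(P_t-\bar P(t))$. Suppose that
$$|\xi_t|+|\zeta_t|\le Ct^\sigma,\qquad|z_t|\le2,\qquad D_t\ge c_0t.\tag{14}$$
Then $\eta_t|\xi_t|=o(t^{-h/2})$ and $\eta_t|P_t-\bar P|=o(t^{-h})$. Between the state and the reference, the derivative of $f(\Gamma\,\cdot)$ is $M+o(t^{-h/2})$, and $g'=-t^{-h}(\alpha\Lambda+o(t^{-h/2}))$. By Equation 7, $z_t$ contributes $O(t^{-2\alpha}+t^{-1}\log t)$. Since $\omega_tt^{-h/2}=1/t$, our choice of $\sigma$ gives, uniformly under Equation 14,
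$$\xi_{t+1}=\xi_t+\omega_tM\zeta_t+o(t^{\sigma-1}),\qquad\zeta_{t+1}=\zeta_t-\alpha\omega_t\Lambda\xi_t+\frac h{2t}\zeta_t+o(t^{\sigma-1}).$$

**Energy.** Write $\alpha K=S\operatorname{diag}(\nu_j^2)S^{-1}$ with $\nu_j>0$. In the coordinates $\hat\xi\doteq S^{-1}\xi$ and $\hat\zeta\doteq\operatorname{diag}(\nu_j)^{-1}S^{-1}M\zeta$, the leading increments are $\omega_t\nu_j\hat\zeta_j$ and $-\omega_t\nu_j\hat\xi_j$. Define
$$\mathcal E_t\doteq\sum_j\Big(\hat\xi_j^2+\hat\zeta_j^2-\frac h{2\nu_j}t^{-h/2}\hat\xi_j\hat\zeta_j\Big).$$
Note that $\omega_t^2=o(1/t)$. Up to $o(t^{2\sigma-1})$, the squares in term $j$ change by $(h/t)\hat\zeta_j^2$, and the cross term changes by $(h/2t)(\hat\xi_j^2-\hat\zeta_j^2)$. Hence
$$\mathcal E_{t+1}=\Big(1+\frac h{2t}\Big)\mathcal E_t+o(t^{2\sigma-1}).$$
Since $2\sigma>h/2$, the bound $\mathcal E_t<t^{2\sigma}$ passes from each late round to the next.

Start at a large $T$ in the open set where $\mathcal E_T<T^{2\sigma}$, $|z_T|<1$ and $D_T>c_0T$. Under Equation 14, the increments of $z_t$ are negligible and those of $D_t$ exceed $c_0$. Induction gives Equation 14 forever. It follows that $y_{t,\star}\to1$, $\mu_t\to\lambda$, and
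$$x_t=\alpha h\,t^{-h}\log t\,\mathbf 1+O(t^{-h})>0.$$
The inactive actions of A are also strictly worse than $A_\star$. Lemma 1 pulls this open set back to round one.

If $\lambda=0$, the same induction involves only $z_t=V_t$ and $D_t$, and it works for every $\alpha$. □

## C AUCTION PROOFS

Index the bids in increasing order by $0,\dots,m$. Let $\pi>0$ be A's payoff from the top bid, and let $F_i$ be the probability that B's bid has index at most $i$.

We will use the following observation. If $i<m$ is the lowest bid in A's support and B best responds, then bid $i$ earns zero. This is because B's top bid has positive payoff, while its bids up to $i$ earn nothing. Consequently, Definition 3(a) holds, and A makes the top bid in every NE.

*Proof of Proposition 2.* (i) Suppose inductively that $H_{t,j}$ is bounded for all $j<i$, where $i<m$. Then B's bids up to $i$ have bounded scores. If $H_{t,i}\to\infty$, the score of B's top bid diverges. Hence $F_i\to0$ and $x_{t,i}\to\pi$, so $y_{t,i}$ decays geometrically, a contradiction. Thus $H_t$ converges, $y_t\to0$, and $q_t$ converges. The limit has $x\ge0$, since otherwise some $X_{t,i}$ would tend to $-\infty$.

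(ii) Suppose not. Along a sequence $T\to\infty$, the paths $H_{\theta T}/T$ and $X_{\theta T}/T$ converge uniformly for $\theta\in[0,1]$ to Lipschitz paths $\hat H,\hat X$ starting at zero, with $\hat H(1)\ne0$. Let $i$ be the lowest bid with $\hat H_i(1)>0$, and let $\theta_0$ be the last time at which $\hat H=0$.

We have $\hat X_i(\theta_0)\ge0$. Otherwise the top bid would have vanishing probability just before $\theta_0$, and $\hat H$ would have grown. After $\theta_0$, B's top bid has score of order $T$, while its bids up to $i$ have score $o(T)$. Thus $F_i\to0$ there, and $\hat X_i(\theta)\ge\pi(\theta-\theta_0)>0$. This forces $\hat H_i(1)=0$, a contradiction.

(iii) If a lower bid $i$ is eventually best, then $X_{t,i}$ is bounded above. Hence $y_{t,i}\ge(1-o(1))y_{t,\star}$, contrary to (ii). So the top bid is eventually best, and $X_t$ is eventually nondecreasing. If $y_{t,i}\ge\varepsilon$ in a late round, monotonicity gives $y_{u,i}\ge\varepsilon^2y_{u,\star}$ throughout $[t/2,t]$, again contrary to (ii). □

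*Proof of Theorem 2.* Write $w_b\doteq w-b$ and $L_b\doteq\sum_{j<b}\lambda_j$. Then $q=Q(\lambda)$ satisfies $q_b\propto e^{w_bL_b}$, and $\chi_i=\pi-(v-i)F_i$ with $\pi=v-m$.

**The rest point.** At a rest point, call $i$ *tight* if $F_i=\pi/(v-i)$. The top bid is tight. Between consecutive tight bids $i<j$, $L_b$ is constant on $(i,j]$. Hence $q_b$ is nonincreasing there, and $F$ is concave on $[i,j]$. The upper bound $\pi/(v-\cdot)$ on $F$ is strictly convex and agrees with $F$ at both ends, so $j=i+1$.

The tight bids thus form an interval $\{a,\dots,m\}$, and $q_0=\dots=q_a$. If $a>0$, slackness of bid $a-1$ gives $2a<v$. If $a<m$, the inequality $q_{a+1}\ge q_0$ gives $v\le2a+2$. Therefore $a=\min\{m,\lfloor v/2\rfloor\}$, and
$$q_b=\frac{\pi}{(a+1)(v-a)}\quad(b\le a),\qquad q_b=\frac\pi{(v-b)(v-b+1)}\quad(b>a).$$
Conversely, for this $q$, both $\ell_b\doteq\log(q_b/q_0)$ and $L_b=\ell_b/w_b$ strictly increase for $b\ge a$, and the bids below $a$ are strictly worse than $m$. So there is exactly one rest point, with support $J=\{a,\dots,m-1\}$.

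If $M\mu=0$, then the direction $\mu$ leaves $F_a,\dots,F_m$ unchanged to first order. It preserves $q_0=\dots=q_a$, so it leaves $q$ unchanged. Hence $w_b\sum_{j<b}\mu_j=0$ for every $b$, and $\mu=0$. The top bid is therefore regular. Part (ii) follows from Proposition 2(iii) and Theorem 1.

**Part (i).** Here $a=m$. Suppose inductively that $H_{t,j}$ is bounded for $j<i$, where $i<m$. Along the trajectory, $F_{i+1}/F_i\ge(i+2)/(i+1)-o(1)$. Since $v>2i+2$, bid $i+1$ eventually earns at least $1+c$ times as much as bid $i$. A fixed mixture of bids $i+1$ and $m$, with small weight on $m$, then beats bid $i$ by a constant. So $y_{t,i}$ is negligible and $H_{t,i}$ is bounded. Thus $y_t\to0$ and $x_t\to\chi(0)>0$.

**The feedback matrix.** Put $S_i\doteq1-F_i$ and $G_i\doteq\sum_{b>i}q_bw_b$. The covariance formula gives
$$\frac{M_{ij}}\pi=G_j\quad(i\le j),\qquad\frac{M_{ij}}\pi=G_i-\frac{S_i}{F_i}\sum_{j<b\le i}q_bw_b\quad(i>j).\tag{15}$$

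**Part (iii).** Here $a=m-k$. For $1\le j\le k$, as $m\to\infty$, we have $mq_{a+j}\to1$ and $mL_{a+j}\to(2j-1)/(k+1-j)$. Hence $m\Lambda$ tends to a positive diagonal matrix.

Equation 15 gives $mM/\pi\to Z\operatorname{diag}(w_b)Z^\top$, where $Z_{ib}\doteq\mathbf 1\{b>i\}$ for $i\in J$ and $a<b\le m$. This limit is positive definite, and its inverse is tridiagonal with nonzero off-diagonal entries. The inverse of $\lim m^2K/\pi$ is similar to a symmetric matrix with the same properties, so its eigenvalues are positive and simple. This persists under small real perturbations, and Theorem 1(iv) applies.

**Part (iv).** By Theorem 1 and Proposition 2(iii), it suffices to prove $\operatorname{tr}K^2<0$. Let $\bar\ell_i\doteq F_i^{-1}\sum_{b\le i}q_b\ell_b$. Exchanging sums gives
$$\sum_{j<i}\lambda_j\sum_{j<b\le i}q_bw_b=F_i\bar\ell_i.$$
Equation 15 then yields
$$\frac{\operatorname{tr}K^2}{\pi^2}=\sum_{i\in J}\lambda_iG_i\big[(L_i+L_{i+1})G_i-2S_i\bar\ell_i\big].\tag{16}$$

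Let $v\to\infty$ with $w/v$ fixed. Put $U\doteq\log\frac v{2(v-w)}$, so that $U>2.8$. Parametrize bids by $u=\log((v-i)/\pi)$, and write
$$\sigma\doteq U-u,\qquad S\doteq1-e^{-u},\qquad\psi(u)\doteq e^{-u}+u-1,\qquad\rho(u)\doteq\frac{e^u\psi(u)}{(e^u-1)^2}.$$
The formula for $q$ gives, uniformly for $u$ bounded away from zero,
$$\ell_i\to2\sigma,\qquad\pi L_i\to\frac{2\sigma}{e^u-1},\qquad\frac{G_i}\pi\to\psi(u),\qquad\bar\ell_i\to2\psi(\sigma).$$
The terms with $u\le\varepsilon$ contribute $O(\varepsilon)$. Indeed, there are $O(\varepsilon\pi)$ of them. The bounds $G_i\le w_{i+1}S_i$ and $S_i\le w_i/\pi$ show that each bracket is bounded and that
$$\lambda_iG_i\le(\ell_{i+1}-\ell_i+\ell_i/w_i)S_i=O(1/\pi).$$
Since $\lambda_i=L_{i+1}-L_i$, Equation 16 is a Stieltjes sum. Its limit is
$$8\int_0^U(\sigma+S)\,S\,\rho(u)\,\big[\sigma\rho(u)-\psi(\sigma)\big]\,du.\tag{17}$$

The function $\rho$ is minus the derivative of the convex function $u/(e^u-1)$, so it decreases from $\rho(0^+)=1/2$. The ratio $\psi(\sigma)/\sigma$ increases. Direct evaluation gives
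$$\rho(0.7)<0.39,\quad0.30<\rho(1.2)<0.31,\quad\rho(1.9)<0.22,\quad\frac{\psi(0.9)}{0.9}>0.34,\quad\frac{\psi(1.6)}{1.6}>0.5.$$
We split the integral into three ranges.

1. **$\sigma\ge1.6$.** The bracket is negative. This range contains $u\in[0.7,1.2]$, where the bracket is below $-0.176$ and its prefactor exceeds $2.1\cdot0.5\cdot0.3$. The contribution is below $-0.027$.
2. **$0.9\le\sigma\le1.6$.** Here $u\ge1.2$, so the bracket is again negative.
3. **$\sigma\le0.9$.** Here $u\ge1.9$, and the bracket is at most $\max_\sigma(0.22\sigma-\psi(\sigma))<0.03$. The contribution is below $0.22\cdot0.03\int_0^{0.9}(\sigma+1)\,d\sigma<0.009$.

The limit in Equation 17 is negative, which proves (iv). □

## D PROOF OF NONCONVERGENCE

**Proof Overview.** A vanishing gap forces $\mu_t$ to converge (Lemma 4). An instability function then shows that the trajectory must track its limit (Lemma 5). Lemma 3 excludes tracking for almost every initialization.

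In the three-bid auction, give A's low and middle bids the indices $1$ and $2$. With $Z\doteq1+e^{(R-1)\mu_1}+e^{\mu_1+\mu_2}$,
$$2-\chi_1(\mu)=\frac{2^R}Z,\qquad2-\chi_2(\mu)=\frac{R\,(1+e^{(R-1)\mu_1})}Z.\tag{18}$$
For large $R$, the equation $\chi=0$ has the positive solution $\lambda$ given by
$$e^{(R-1)\lambda_1}=2^R/R-1,\qquad e^{\lambda_1+\lambda_2}=2^{R-1}-2^R/R.$$
As $R\to\infty$, we have $\lambda_1\to\log2$ and $\lambda_2\sim R\log2$. Differentiating Equation 18 gives $M_{11}\to6$, $M_{12}=M_{22}\to2$ and $M_{21}\sim-2R$. With $\kappa\doteq2R\log2$,
$$\hat K\doteq K/\kappa\ \longrightarrow\ K_0\doteq\begin{pmatrix}0&1\\-1&1\end{pmatrix}.\tag{19}$$
The eigenvalues of $K_0$ are $(1\pm\sqrt{-3})/2$.

**Lemma 4.** *If $\mathrm{Gap}(t)\to0$, then $y_t\to0$ and $\mu_t\to\lambda$.*

*Proof.* Every limit point is an NE. Hence $y_t\to0$, $\eta_tX_t\to\infty$, and $\liminf x_t\ge0$. Equation 2 applies.

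Suppose $x_{t,i}\ge\varepsilon$ throughout an interval of rounds starting at $T$. On that interval, $X_{t,i}\ge X_{T,i}+\varepsilon(t-T)$. Summing separately over $t\le2T$ and $t>2T$ gives $\sum\eta_ty_{t,i}=o(1)$ as $T\to\infty$, uniformly in the length of the interval. Therefore $\mu_{t,i}\le(T/t)^\alpha\mu_{T,i}+o(1)$ on it. Applying this to excursions above a level $c>0$ gives the following rule:

(∗) If $\mu_{t,i}\ge c$ implies $x_{t,i}\ge\varepsilon$ in all late rounds, then $\limsup\mu_{t,i}\le c$.

By Equation 18, the ratio $(2-\chi_2)/(2-\chi_1)$ is a strictly increasing function of $\mu_1$ alone, and it equals one at $\lambda_1$. Since $\liminf x_{t,2}\ge0$, rule (∗) gives $\limsup\mu_{t,1}\le\lambda_1$. With $\mu_1$ bounded, $\chi_2\to2$ as $\mu_2\to\infty$, so (∗) also bounds $\mu_{t,2}$. Finally, $\chi_1$ strictly increases in both coordinates, so $\liminf x_{t,1}\ge0$ gives $\liminf\mu_{t,2}\ge\lambda_2$.

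Thus $H_{t,2}\asymp t^\alpha$. For a large fixed $C$, every late interval $[T,CT]$ contains a round with $y_{t,2}\gtrsim t^{-h}$, and there $X_{t,2}=o(T)$. The negative parts of $x_{t,2}$ vanish, so $\sum_{t\le T}|x_{t,2}|=o(T)$.

Hence $x_{t,2}\to0$ along a set of rounds of density one. Along that set the ratio above is at least $1-o(1)$. This gives $\mu_{t,1}\to\lambda_1$, and then $\mu_{t,2}\to\lambda_2$. Since $H_t=t^\alpha\mu_t$ is nondecreasing, convergence extends to all rounds. □

**An instability function.** For $s\in\mathbb R^2$, put $\phi\doteq e^{-s}-\mathbf 1$ and
$$\mathcal R(s)\doteq-s_1\phi_1-s_2\phi_2\gtrsim\min\{|s|^2,|s|\}.$$
Consider the system $s'=p$, $p'=K_0\phi$. Define
$$\Theta_1\doteq s_1p_2-s_2p_1,\qquad\Theta_2\doteq p_1^2p_2-\tfrac13p_1^3+2p_1\phi_2-p_1\phi_1-p_2\phi_2+2s_2p_1.$$
With $a=e^{-s_1}$ and $b=e^{-s_2}$, differentiation gives
$$\Theta_1'=(a-b)\log a+(b-1)\log b\ \ge\ b-1-\log b,$$
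$$\Theta_2'=p_1^2+bp_2^2+(b-1)^2-2(b-1)\log b,$$
$$(\Theta_1-s_1p_1)'=\mathcal R(s)-p_1^2.$$
The inequality in the first line uses the tangent at $a$ to the nonnegative convex function $a\log a-a+1$. Also,
$$4(b-1-\log b)+(b-1)^2-2(b-1)\log b\ge0,$$
because this expression vanishes at $b=1$ and its derivative $2(b-1/b-\log b)$ has the sign of $b-1$. Therefore
$$\Theta\doteq5\Theta_1+\Theta_2-s_1p_1\qquad\text{satisfies}\qquad\Theta'\ge\mathcal R(s).\tag{20}$$

**Lemma 5.** *There is an absolute constant $\varepsilon_0>0$ such that, if $\|\hat K-K_0\|\le\varepsilon_0$, every trajectory with $y_t\to0$ and $\mu_t\to\lambda$ tracks $\lambda$.*

*Proof.* **Rescaling.** In this proof, put
$$\omega_t\doteq\sqrt{\alpha\kappa}\,t^{h/2-1},\qquad\tau_t\doteq\sum_{u<t}\omega_u,\qquad s_t\doteq\eta_t(X_t-X^0(t)),\qquad p_t\doteq\frac{t^{h/2}x_t}{\sqrt{\alpha\kappa}}.$$
Since $y_{t,i}=y_{t,\star}\alpha\lambda_it^{-h}e^{-s_{t,i}}$, we have
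$$\mu_{t+1}-\mu_t=\frac\alpha t\big(\Lambda\phi_t+o(1+|\phi_t|)\big).$$
Also $x_t=f(\Gamma\mu_t+\eta_tV_1)\to0$, so $X_t=o(t)$. Thus $|p_t|=o(t^{h/2})$ and $|s_t|+|\phi_t|=o(t^h)$. Taking increments gives
$$\begin{aligned}s_{t+1}-s_t&=\omega_t\big[p_t+o(1+|p_t|+|s_t|^{1/2})\big],\\p_{t+1}-p_t&=\omega_t\big[\hat K\phi_t+o(1+|\phi_t|)\big].\end{aligned}\tag{21}$$
With $\psi$ as in Appendix C, define the *amplitude*
$$r_t\doteq|p_t|+\sqrt{\psi(s_{t,1})}+\sqrt{\psi(s_{t,2})}.$$
Then $r_t=o(\tau_t)$ and $\omega_tr_t\to0$. It suffices to prove $r_t\to0$. Suppose instead that $r_{t_0}\ge c_*$ for some $c_*\in(0,1]$ and arbitrarily late $t_0$.

**A window around a large amplitude.** Fix an integer $n$, to be chosen below. Let $t_*$ maximize $r_t-(c_*/n)|\tau_t-\tau_{t_0}|$. The maximum exists because $r_t=o(\tau_t)$, and $t_*\to\infty$ with $t_0$. Put $r\doteq r_{t_*}\ge c_*$ and $d\doteq\max\{1,r\}$. On the *window* $|\tau_t-\tau_{t_*}|\le nd$, we have $r_t\le r+c_*d\le2r$.

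From now on, time is measured by $\tau$. Implicit constants are absolute, and $o(\cdot)$ refers to $t_0\to\infty$. On the window,
$$|p|\lesssim r,\qquad|s|+|\phi|\lesssim rd,\qquad\phi_i\ge-Cr/d,\qquad\sum\omega_t|\phi_t|\lesssim nr.\tag{22}$$
The first three bounds follow from the definition of $r_t$. So does the last when $r\le1$. When $r>1$, use $|\phi|\le4+\phi_1+\phi_2$ and sum the second line of Equation 21.

Put $\tilde p\doteq\hat K^{-1}p$. Over any part of the window, $\tilde p$ changes by $\sum\omega_t\phi_t+o(r)$, and $s$ changes by $\sum\omega_t\hat K\tilde p_t+o(rd)$.

**Claim.** For each $\gamma\in(0,1]$, there is $c_\gamma>0$, independent of $n$, with the following property. If round $t$ is at least time $d$ from the ends of the window and $r_t\ge\gamma r$, then
$$\sum_{|\tau_u-\tau_t|\le d}\omega_u\mathcal R(s_u)\ge c_\gamma r^2d.\tag{23}$$

To prove the claim, note that $s$ moves at speed $O(r)$. By the lower bound on $\mathcal R$, it suffices to find a round within time $d/2$ at which $|s|>\varepsilon rd$, for some $\varepsilon=\varepsilon(\gamma)>0$. Suppose there is none.

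By Equation 22, each coordinate of $\tilde p$ decreases at speed $O(r/d)$, up to a total error $o(r)$. Suppose a coordinate has size $\theta r$ within time $d/4$ of round $t$. It then keeps its sign and half its size for time $\gtrsim\theta d$, forward if it is positive and backward if it is negative. This moves $s$ by $\gtrsim\theta^2rd$. Hence $|p|\lesssim\sqrt\varepsilon\,r$ within time $d/4$ of round $t$.

For small $\varepsilon$, some coordinate must therefore have $\psi(s_{t,i})\ge\gamma^2r^2/16$. If $s_{t,i}\ge-1$, then $\psi(s_{t,i})\lesssim\min\{s_{t,i}^2,|s_{t,i}|\}\le\varepsilon r^2$, which is too small. So $s_{t,i}<-1$. This implies $rd>1/\varepsilon$, so $d=r$ is large, and also $e^{-s_{t,i}}\ge\gamma^2r^2/16$. For a further time $1/r$, we then have $\phi_i\gtrsim\gamma^2r^2$, which raises $\tilde p_i$ by $\gtrsim\gamma^2r$. For small $\varepsilon$, this contradicts the bound on $p$. The claim follows.

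**Applying the instability function.** We have $|\Theta|\lesssim r_t^2\max\{1,r_t\}$ in every round. On the window,
$$|\partial_p\Theta|\lesssim rd,\quad|\partial_s\Theta|+|\partial_s^2\Theta|\lesssim r(1+|\phi|),\quad|\partial_p^2\Theta|\lesssim r,\quad|\partial_s\partial_p\Theta|\lesssim1+|\phi|.$$
Expand the increments of $\Theta$ along Equation 21. By Equation 22, replacing $\hat K$ by $K_0$ costs at most $Cn\varepsilon_0r^2d$ in total. The remainders in Equation 21 cost $o(r^2d)$. The second-order terms also cost $o(r^2d)$, because $\omega_tr\to0$. For any $t<t'$ in the window, Equation 20 thus gives
$$\sum_{t\le u<t'}\omega_u\mathcal R(s_u)\le C_1(r_t^2+r_{t'}^2)\,d+\big(C_1n\varepsilon_0+o(1)\big)r^2d,\tag{24}$$
where $C_1$ is absolute.

Let $c_1$ be the constant in the claim for $\gamma=1$. Choose $\gamma\le1$ with $2C_1\gamma^2<c_1/2$. Next choose $n$ with $(n/3-2)c_\gamma>8C_1+1$. Finally choose $\varepsilon_0$ with $C_1n\varepsilon_0<\min\{1,c_1\}/4$, and small enough that $\hat K^{-1}$ is bounded by an absolute constant.

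By Equation 24, the sum over the whole window is at most $(8C_1+1)r^2d$. Apply the claim on disjoint intervals in each half of the window. It follows that each half contains a round, more than time $2d$ from $t_*$, with amplitude below $\gamma r$. Between these two rounds, Equation 24 bounds the sum by $(3c_1/4+o(1))r^2d$. The claim at $t_*$ bounds the same sum below by $c_1r^2d$. This contradiction proves $r_t\to0$. □

*Proof of Theorem 3.* By Equation 19, we can choose $R_0$ so that, for $R\ge R_0$, the matrix $K$ has nonreal eigenvalues and $\|\hat K-K_0\|\le\varepsilon_0$. This choice does not depend on $\alpha$. If $\mathrm{Gap}(t)\to0$, Lemmas 4 and 5 show that the trajectory tracks $\lambda$. By Lemma 3, this happens only on a null set of initializations. □
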